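\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dc}{d_{\mathrm{cen}}}
\newcommand{\dor}{d_{\mathrm{or}}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Thresholds for Noisy Induced Subgraph Detection with Unknown Edge Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
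We study the problem of locating a noisy copy of an $m$-vertex template in an $n$-vertex network whose edge probabilities are arbitrary unknown numbers in $[\alpha,1-\alpha]$.
Sussman, Park, Priebe and Lyzinski proved that a centered matched filter finds the copy when the edge correlations stay above $1/2$ and $m/\log n\to\infty$.
We replace both conditions by optimal ones.
Fix $\alpha$ and a lower bound $\rho$ on the correlations, and let $\rho_*=1/2-\sqrt{\alpha(1-\alpha)}$.
If $\rho\le\rho_*$, no estimator is reliable, even when $m=n-1$.
If $\rho>\rho_*$, the minimax threshold for exact recovery is $m=2\log n/I(\alpha,\rho)$, where $I(\alpha,\rho)$ is the mutual information of two Bernoulli$(\alpha)$ variables with correlation $\rho$.
More generally, we find the sharp threshold, against the worst background, for every matrix of template edge probabilities.
A single estimator, which uses no model parameters, attains all of these thresholds.
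It applies the centered matched filter after a screening step, and we show that the filter alone does not attain them.
\end{abstract}

\section{Introduction}

A pattern that has been observed in one network often has to be located in another, much larger one.
The pattern may be a neural circuit sought in a second connectome, or a group of actors sought in a second social network.
Its copy is rarely exact, and the larger network is rarely homogeneous.
An unrelated region can then resemble the template for two reasons: by chance, because there are so many regions, or systematically, because its edge probabilities follow those of the template.

Sussman, Park, Priebe and Lyzinski~\cite{SPPL} studied this problem in the correlated heterogeneous \ER{} model, where each vertex pair has its own edge probability in $[\alpha,1-\alpha]$.
Their centered padding scheme embeds the $m$-vertex template in the $n$-vertex network so as to minimize the number of edge disagreements.
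For fixed $\alpha$ and $\epsilon$, their main theorem shows that it recovers the true correspondence if all correlations are at least $1/2+\epsilon$ and $m/\log n\to\infty$.
They also show that an oracle scheme, which is given the edge probabilities, handles any positive correlation.
This leaves open how much correlation, and how large a template, are really needed.

We answer both questions.
Let $\rho$ be a lower bound on the correlations.
The critical correlation and the critical template order are
\[
\rho_*=\tfrac12-\sqrt{\alpha(1-\alpha)}
\qquad\text{and}\qquad
m_*=\frac{2\log n}{I(\alpha,\rho)},
\]
where $I(\alpha,\rho)$ is the mutual information of one correlated pair of edges of probability $\alpha$.
Exact recovery is possible, uniformly over the model, when $\rho>\rho_*$ and $m\ge(1+\epsilon)m_*$.
It is impossible when $m\le(1-\epsilon)m_*$, and when $\rho\le\rho_*$ and $m<n$.
The transition in $\rho$ is discontinuous.
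For example, take edge probabilities in $[0.1,0.9]$.
At correlation $0.2$ not even a template of order $n-1$ can be reliably located, whereas at every fixed larger correlation, order $135\log n$ suffices for large $n$.

The main difficulty is to reach $m_*$.
Centered padding works for all $\rho>\rho_*$, but the template order it needs is proportional to $(\rho-\rho_*)^{-2}\log n$.
The likelihood is unavailable, since there is an unknown parameter for every vertex pair.
We therefore introduce a \emph{screened matched filter}.
It uses small random parts of the network to learn how well the background can explain the template, discards the embeddings that do no better, and minimizes edge disagreements over the rest.

\section{Background for Subgraph Matching}

This section fixes notation, describes the closest earlier results, and defines the model.

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $3\le m\le n$; our $m$ is the $n_c$ of~\cite{SPPL}.
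An \emph{embedding} is an injection $\sigma:[m]\to[n]$.
It acts on unordered pairs $e\in\binom{[m]}2$ in the natural way.
For a partial map $\phi$, we write $|\phi|$ for the size of its domain, and $\sigma\supset\phi$ if $\sigma$ extends it.
The Hamming distance between binary vectors is $|x-y|$.
For $J\subseteq[m]$, let $E_J$ be the set of pairs in $\binom{[m]}2$ that meet $J$, so that
\begin{equation}\label{eq:EJ}
|J|(m-1)/2\le |E_J|\le |J|(m-1).
\end{equation}

\subsection{Contrasts with Earlier Recovery Results}

The closest sharp result that we know of is due to Shiu, Cheng and Wang~\cite{SCW}.
For a noiseless induced subgraph of a homogeneous \ER{} graph with edge probability $p$, they prove that the threshold is $m=2\log n/H(p)$, where $H$ is the binary entropy.
For fixed $p$, this is the value our threshold takes for constant edge probabilities and $\rho=1$.
Their result also allows $p\to0$, which our sharp threshold does not.
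The matched filters of~\cite{SPPL} have been extended to multiplex networks~\cite{Pantazis} and to the search for several copies~\cite{Li}.

For graphs of equal order, sharp thresholds in the homogeneous model were obtained in~\cite{CK,WXY}, and partially correlated graphs are treated in~\cite{HSY}.
Heterogeneous graphs of equal order are matched in~\cite{LS,DFW}.
The obstacle in our setting is different: the unmatched vertices may be exponentially many, and their edge probabilities may be tailored to the template.

Our answer has the form of a classical dichotomy in information theory.
The deterministic-code capacity of an arbitrarily varying channel is either zero or equal to its random-code capacity~\cite{Ahlswede}, and it is zero exactly when the channel is symmetrizable~\cite{Ericson,CN}.
That theory suggested our statement, and the proof of Theorem~\ref{thm:barrier} is a symmetrization argument of the same kind.
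Its coding theorems do not apply here, because they choose the codebook, while our competing embeddings come from the unknown background.

The screen also draws on known ideas.
Using compression as a decoding criterion is familiar from universal decoding~\cite{Ziv}.
Enlarging a set by a small Hamming radius is the blowing-up method of~\cite{AGK}.
Passing to a maximal common part to obtain a spread family is a device from work on the sunflower lemma~\cite{ALWZ}.

\subsection{Statistical Model}

Let $p_\lambda$ be the Bernoulli$(\lambda)$ mass function.
Two Bernoulli$(\lambda)$ variables with correlation $r\in[0,1]$ have joint law and mutual information
\[
p_{\lambda,r}(a,b)=p_\lambda(a)\big(r\ind\{a=b\}+(1-r)p_\lambda(b)\big),
\qquad
I(\lambda,r)=\sum_{a,b}p_{\lambda,r}(a,b)\log\frac{p_{\lambda,r}(a,b)}{p_\lambda(a)p_\lambda(b)}.
\]
We use the model of~\cite{SPPL}, with the true embedding written explicitly.

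\begin{definition}[Correlated heterogeneous \ER{} graphs]
Let $\Lambda$ assign a probability to each pair in $[n]$, let $R$ assign a correlation to each pair in $[m]$, and let $\pi$ be an embedding.
Put $\Lambda^c_e=\Lambda_{\pi(e)}$.
The template $A$ on $[m]$ and the network $B$ on $[n]$ satisfy $(A_e,B_{\pi(e)})\sim p_{\Lambda^c_e,R_e}$ for $e\in\binom{[m]}2$, and $B_f\sim p_{\Lambda_f}$ for all other pairs $f$.
These random vectors and variables are mutually independent.
For $\alpha\in(0,1/2]$ and $\rho\in(0,1]$, the class $\cC(\alpha,\rho)$ consists of all $(\Lambda,R,\pi)$ with $\alpha\le\Lambda\le1-\alpha$ and $\rho\le R\le1$ entrywise.
\end{definition}

An estimator of $\pi$ is a possibly randomized function of $(A,B)$.
Throughout, $\gamma=\alpha(1-\alpha)$ and $\rho_*=1/2-\sqrt\gamma$.
The quantity that governs recovery is
\begin{equation}\label{eq:info}
\cI(\Lambda^c,\rho)=\min_{\emptyset\ne J\subseteq[m]}\frac1{|J|}\sum_{e\in E_J}I(\Lambda^c_e,\rho),
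\end{equation}
the information per vertex in the least informative part of the template.

\section{Padding and Screening Approaches}

The centered and oracle padding schemes of~\cite{SPPL} amount to minimizing, respectively,
\[
\dc(\sigma)=\sum_e|A_e-B_{\sigma(e)}|
\qquad\text{and}\qquad
\dor(\sigma)=-\sum_e(A_e-\Lambda^c_e)(B_{\sigma(e)}-\Lambda_{\sigma(e)}).
\]
We keep these objectives and restrict the set over which they are minimized.
Put
\[
h=\sqrt m\,\log m,\qquad T=n\,m^{3h}.
\]
For nonempty $J\subseteq[m]$ we always write $j=|J|$ and $N=|E_J|$.
Order $E_J$ lexicographically, and regard $A_J=(A_e)_{e\in E_J}$ and $B^\sigma_J=(B_{\sigma(e)})_{e\in E_J}$ as words in $\{0,1\}^N$.
The screen has three ingredients.

\emph{Narrowing a set of words.}
For nonempty $\Omega\subseteq\{0,1\}^N$, let $Q$ be the law of a uniform element of $\Omega$ after each bit is flipped independently with probability $1/m$.
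Define
\begin{equation}\label{eq:score}
S_\Omega(x,z)=\frac1m\sum_{r\in\{0,\frac1m,\dots,\frac{m-1}m\}}\ \prod_{i=1}^N\left(1-r+\frac{r\ind\{x_i=z_i\}}{Q(x_i\mid x_{<i})}\right).
\end{equation}
This measures how much the word $z$ improves the sequential prediction of $x$.
Set
\begin{align*}
\Omega[z]&=\{x\in\Omega: S_\Omega(x,z)\ge T^j\},\\
\Omega\langle z\rangle&=\{x\in\{0,1\}^N:\ |x-x'|+|z-z'|\le jh\text{ for some $z'$ and some }x'\in\Omega[z']\}.
\end{align*}
If $\Omega$ is empty, so are both of these sets.

\emph{Reference samples.}
Label the vertices of $B$ independently of each other and of the data.
Each label $\ell\in[m]$ has probability $m^{-3}$, and the label is $0$ otherwise.
Let $V_\ell$ be the set of vertices with label $\ell$.
For each nonempty $J$ and each injection $\phi:[m]\setminus J\to[n]$, define
\begin{equation}\label{eq:levels}
\Omega^\phi_0=\{0,1\}^N,\qquad
\Omega^\phi_\ell=\bigcup_{\tau\supset\phi,\ \tau(J)\subseteq V_\ell}\Omega^\phi_{\ell-1}\langle B^\tau_J\rangle\quad(\ell\in[m]),
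\end{equation}
where $\tau$ ranges over embeddings.

\emph{The test.}
An embedding $\sigma$ \emph{passes} if $\sigma([m])\subseteq V_0$ and, for every nonempty $J$, there is an $\ell\in[m]$ such that
\begin{equation}\label{eq:test}
A_J\in\Omega^\phi_{\ell-1}[B^\sigma_J]
\quad\text{and}\quad
A_J\notin\Omega^\phi_\ell,
\qquad\text{where }\phi=\sigma|_{[m]\setminus J}.
\end{equation}
In words, $\sigma$ still narrows down $A_J$ at a stage where the reference sample no longer can.

The \emph{screened matched filter} with objective $d$ returns a passing embedding $\hat\pi$ that minimizes $d$.
Ties are broken by any fixed rule, and the output is arbitrary if nothing passes.
The screen does not use $\Lambda$, $R$, $\alpha$ or $\rho$.

\subsection{Theory}

Limits are taken as $m\to\infty$, with $n\ge m$ depending on $m$.
All proofs are in Appendix~\ref{app:proofs}.
We begin with a negative result, which holds for every estimator and needs only one unmatched vertex.

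\begin{theorem}\label{thm:barrier}
Suppose that $\rho\le\rho_*$ and $n>m$.
For every estimator $\hat\pi$ there is a member of $\cC(\alpha,\rho)$ under which $\Pr[\hat\pi\ne\pi]\ge1/2$.
\end{theorem}

\noindent
In the construction, the unmatched vertex has a more extreme version of the edge probabilities of a matched vertex, and this exactly imitates the effect of correlation.
Above $\rho_*$ such imitation is impossible and centered padding succeeds, although it needs large templates near $\rho_*$.

\begin{theorem}\label{thm:center}
Suppose that $\Delta=\rho-\rho_*>0$.
\begin{enumerate}
\item[(a)] Under every member of $\cC(\alpha,\rho)$,
\[
\Pr[\pi\text{ is not the unique minimizer of }\dc]\le 2mn\exp\{-\gamma\Delta^2(m-2)/6\}.
\]
\item[(b)] Fix $\alpha$ and $\rho$ with $\Delta\le1/2$.
If $m\le\alpha\log n/(4\Delta^2)$, there is a member of $\cC(\alpha,\rho)$ under which $\pi$ minimizes $\dc$ with probability $o(1)$.
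\end{enumerate}
\end{theorem}

\noindent
Part (a) is not asymptotic, so $\alpha$ and $\rho$ may vary with $m$.
It contains the centered padding theorem of~\cite{SPPL}, with $1/2$ lowered to the best possible value.
Our main theorem shows that screening removes the limitation in part (b).

\begin{theorem}\label{thm:main}
Fix $\alpha$ and $\rho$.
Let $\hat\pi$ be the screened matched filter with objective $d$, where either
\begin{enumerate}
\item[(i)] $d=\dc$ and $\rho>\rho_*$, or
\item[(ii)] $d=\dor$ and $\rho>0$.
\end{enumerate}
There is an $m_0=m_0(\alpha,\rho)$ such that, for $n\ge m\ge m_0$ and every member of $\cC(\alpha,\rho)$ with
\begin{equation}\label{eq:hyp}
\cI(\Lambda^c,\rho)\ge\log n+4\sqrt m\,\log^2m,
\end{equation}
we have $\Pr[\hat\pi\ne\pi]\le3/m$.
\end{theorem}

\noindent
Since $\cI(\Lambda^c,\rho)$ is of order $m$, the last term in \eqref{eq:hyp} is of lower order.
Up to that term, the condition cannot be weakened for any $\Lambda^c$, even with an oracle.

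\begin{theorem}\label{thm:size}
Fix $\alpha$ and $\rho$.
Let $\Lambda^c$ have entries in $[\alpha,1-\alpha]$, and suppose that
\[
\cI(\Lambda^c,\rho)\le\log n-\omega(\sqrt m).
\]
Then there are a $\Lambda$ with entries in $[\alpha,1-\alpha]$ and a distribution on embeddings $\pi$, each satisfying $\Lambda_{\pi(e)}=\Lambda^c_e$ for all $e$, with the following property.
If $R\equiv\rho$, every estimator has $\Pr[\hat\pi=\pi]=o(1)$, even if it is given $\Lambda$, $\Lambda^c$ and $\rho$.
\end{theorem}

\noindent
The least favorable template has $\Lambda^c\equiv\alpha$, which gives the dichotomy stated in the introduction.

\begin{corollary}\label{cor:minimax}
Fix $\alpha$, $\rho$ and $\epsilon\in(0,1)$, let $n>m$, and put $\mathcal R=\inf_{\hat\pi}\sup_{\cC(\alpha,\rho)}\Pr[\hat\pi\ne\pi]$.
\begin{enumerate}
\item[(a)] If $\rho>\rho_*$ and $mI(\alpha,\rho)\ge(2+\epsilon)\log n$, then $\mathcal R\to0$.
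\item[(b)] If $mI(\alpha,\rho)\le(2-\epsilon)\log n$, then $\mathcal R\to1$.
\item[(c)] If $\rho\le\rho_*$, then $\mathcal R\ge1/2$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\alpha<1/2$, the constant $2/I(\alpha,\rho)$ stays bounded as $\rho\downarrow\rho_*$.
By Theorem~\ref{thm:center}(b), unscreened centered padding is therefore suboptimal by an arbitrarily large factor.
Theorems~\ref{thm:main} and~\ref{thm:size} also determine the value of the oracle.
Above $\rho_*$, it does not change the minimax threshold.
At or below $\rho_*$, it makes an impossible problem solvable with a template of logarithmic order.
\end{remark}

\subsection{Computation}

Like the guarantees in~\cite{SPPL}, ours concern an exact optimum.
The screen enumerates embeddings and sets of binary words, and we do not claim an efficient implementation.
We have not optimized $m_0$, and the value given by the proof is very large.

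The randomization can be removed.
Given $(A,B)$, return the most probable output under the random labels.
This equals $\pi$ whenever the conditional error probability is below $1/2$.
By Markov's inequality, the resulting deterministic estimator has error probability at most $6/m$ in Theorem~\ref{thm:main}.

\section{Discussion}

The two thresholds correspond to the two ways in which the background can resemble the template.
A small number of tailored embeddings can be defeated by counting disagreements, provided that $\rho>\rho_*$.
A large and well spread family can defeat that count, but such a family also appears in the reference samples, and so the screen removes it.
The proof shows that any appreciable probability of error would have to come from one of these two sources.

Several questions remain.
We do not know the sharp size threshold when $\alpha$ or $\rho-\rho_*$ tends to zero, although Theorem~\ref{thm:center}(a) still gives a sufficient condition.
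Our upper and lower bounds on the transition window differ by logarithmic factors.
Finally, the converses use the worst background, and a particular background may allow smaller templates.

\appendix

\section{Auxiliary Results}

We use two published concentration inequalities, in the following forms.

\begin{proposition}[Janson~\cite{Janson}]\label{prop:janson}
Let $U$ contain each element of a finite set independently.
Let $(C_i)$ be a finite family of nonempty subsets, not necessarily distinct, with weights $w_i\ge0$.
Put
\[
Z=\sum_iw_i\ind\{C_i\subseteq U\},\qquad
\bar D=\sum_{(i,i'):\,C_i\cap C_{i'}\ne\emptyset}w_iw_{i'}\Pr[C_i\cup C_{i'}\subseteq U],
\]
where the second sum is over ordered pairs and includes $i=i'$.
If $\Ex Z>0$, then $\Pr[Z<\Ex Z/2]\le\exp\{-(\Ex Z)^2/(8\bar D)\}$.
\end{proposition}

\noindent
The usual statement has unit weights.
Rational weights follow by repeating sets and rescaling, and real weights follow by approximation.

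\begin{proposition}[Talagrand~\cite{Talagrand}]\label{prop:tal}
Let $Y,Y'$ be events in a finite product probability space.
Suppose that each $y\in Y$ has a set of $M$ coordinates on which it differs in at least $t$ places from every $y'\in Y'$.
Then $\Pr[Y]\Pr[Y']\le\exp\{-t^2/(4M)\}$.
\end{proposition}

\noindent
This is the convex distance inequality $\Pr[Y']\Pr[d_T(\cdot,Y')\ge u]\le e^{-u^2/4}$, applied with $u=t/\sqrt M$.

The next proposition explains the form of the score \eqref{eq:score}.
Its expected logarithmic gain is at least the mutual information, whatever prediction $q$ is used in place of the unknown $\lambda$.

\begin{proposition}\label{prop:info}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] For $q\in(0,1)$, $r\in[0,1)$ and $r'\in[r,1]$,
\[
\sum_{a,b}p_{\lambda,r'}(a,b)\log\left(1-r+\frac{r\ind\{a=b\}}{p_q(a)}\right)\ge I(\lambda,r).
\]
\item[(b)] $I(\lambda,r)$ is concave in $\lambda$ and symmetric about $\lambda=1/2$.
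\item[(c)] If $0\le r\le\rho\le1$ and $\rho-r\le1/m$, then $0\le I(\lambda,\rho)-I(\lambda,r)\le\log(4m)/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Raising $r'$ moves mass from the cells $a\ne b$, where the logarithm is nonpositive, to the cells $a=b$, where it is nonnegative.
We may therefore take $r'=r$.
Let $u(q)=q(r+(1-r)q)$, an increasing function.
Since $p_{\lambda,r}(1,1)=u(\lambda)$ and $p_{\lambda,r}(0,0)=u(1-\lambda)$, the derivative of the left side in $q$ is
\[
r\left(\frac{u(1-\lambda)}{u(1-q)}-\frac{u(\lambda)}{u(q)}\right).
\]
This is nonpositive for $q<\lambda$ and nonnegative for $q>\lambda$.
At $q=\lambda$ the left side equals $I(\lambda,r)$.

(b) Symmetry is clear.
For $r<1$, put $t=r/(1-r)$ and $f(\lambda)=\lambda(\lambda+t)\log(1+t/\lambda)$.
Then
\[
I(\lambda,r)=\log(1-r)+(1-r)\big(f(\lambda)+f(1-\lambda)\big).
\]
With $y=1+t/\lambda\ge1$, we have $f''(\lambda)=2\log y-y+1/y\le0$.
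The case $r=1$ follows by continuity.

(c) As a function of $r$, the divergence $I(\lambda,r)$ is convex, nonnegative and zero at $r=0$, so it is nondecreasing.
Changing $r$ to $\rho$ preserves the marginals and changes each of the four cell probabilities by at most $\delta=1/(4m)$.
Now use $|s\log s-s'\log s'|\le\delta\log(1/\delta)$, valid for $s,s'\in[0,1]$ with $|s-s'|\le\delta\le1/e$.
\end{proof}

We next compare the true embedding with one fixed competitor.
Let $(a,b)\sim p_{\lambda,r}$, let $b'\sim p_{\lambda'}$ be independent of it, and put $v=\lambda(1-\lambda)$.
Direct calculation gives
\begin{equation}\label{eq:triple}
\Pr[a=b'\ne b]=(1-r)v,\qquad \Pr[a=b\ne b']=\Pr[a\ne b']-(1-r)v.
\end{equation}
For $\lambda'\in[\alpha,1-\alpha]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{\Pr[a\ne b']}{v}=\frac{\lambda'}{\lambda}+\frac{1-\lambda'}{1-\lambda}
\ge\big(\sqrt{\lambda'}+\sqrt{1-\lambda'}\big)^2\ge2(1-\rho_*).
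\end{equation}
Equality holds throughout when $(\lambda,\lambda')$ is $(\lambda_0,\alpha)$ or $(1-\lambda_0,1-\alpha)$, where
\[
\lambda_0=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt{1-\alpha}}\in[\alpha,1/2].
\]

\begin{proposition}\label{prop:pair}
Let $\tau$ be a fixed embedding that differs from $\pi$ at exactly $k\ge1$ vertices.
Under every member of $\cC(\alpha,\rho)$,
\[
\Pr[d(\tau)\le d(\pi)]\le e^{-ck(m-2)},
\]
where $c=\gamma(\rho-\rho_*)^2/6$ if $d=\dc$ and $\rho>\rho_*$, and $c=\gamma^2\rho^2/48$ if $d=\dor$.
\end{proposition}

\begin{proof}
Relabel so that $\pi$ is the identity.
Write $d(\tau)-d(\pi)=\sum D_e$, summing over the pairs with $\tau(e)\ne e$.
A pair that meets a moved vertex is fixed only if $\tau$ transposes its endpoints, and there are at most $k/2$ such pairs.
By \eqref{eq:EJ}, the sum has at least $k(m-2)/2$ terms.

We claim that $\Ex e^{-sD_e}\le e^{-6c}$ for some $s>0$ that does not depend on $e$.
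For $\dc$, put $\Delta=\rho-\rho_*\le\rho$ and $v=\Lambda_e(1-\Lambda_e)\ge\gamma$.
Here $D_e\in\{-1,0,1\}$, and \eqref{eq:triple} and \eqref{eq:cs} give
\[
\Pr[D_e=-1]\le(1-\rho)v,\qquad \Pr[D_e=1]\ge(1-\rho+2\Delta)v.
\]
With $e^s=1+\Delta$,
\[
\Ex e^{-sD_e}\le1+v\Delta\left(1-\rho-\frac{1-\rho+2\Delta}{1+\Delta}\right)
=1-v\Delta^2\frac{1+\rho}{1+\Delta}\le e^{-\gamma\Delta^2}.
\]
For $\dor$, we have $\Ex D_e\ge\gamma\rho$ and $|D_e|\le2$.
Hoeffding's lemma gives $\Ex e^{-sD_e}\le e^{-s\gamma\rho+2s^2}$, and we take $s=\gamma\rho/4$.

The variables $D_e$ and $D_f$, $e\ne f$, involve a common independent component of the model only if $f=\tau(e)$ or $e=\tau(f)$.
This relation has maximum degree at most two, so the terms can be split into three classes, each consisting of independent variables.
Applying H\"older's inequality to the classes, as in~\cite{Janson04}, gives
\[
\Pr\Big[\sum D_e\le0\Big]\le\Ex e^{-(s/3)\sum D_e}\le\prod_e\big(\Ex e^{-sD_e}\big)^{1/3}\le e^{-ck(m-2)}.\qedhere
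\]
\end{proof}

Finally, we show that narrowing always shrinks a set, and that narrowing by the true word rarely loses $A_J$.

\begin{proposition}\label{prop:narrow}
Fix a nonempty $J\subseteq[m]$ and a set $\Omega\subseteq\{0,1\}^N$.
\begin{enumerate}
\item[(a)] $|\Omega\langle z\rangle|\le(2n)^{-j}|\Omega|$ for every $z$.
Consequently $\Omega^\phi_m=\emptyset$ for every $\phi$.
\item[(b)] For $m$ larger than an absolute constant, under every member of $\cC(\alpha,\rho)$ satisfying \eqref{eq:hyp},
\[
\Pr\big[A_J\in\Omega\setminus\Omega[B^\pi_J]\big]\le\exp\{-j\log^2m/8\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\Omega$ is nonempty.

(a) For every $r$ and $z$, the product $\prod_i\big((1-r)Q(x_i\mid x_{<i})+r\ind\{x_i=z_i\}\big)$ is a probability mass function in $x$.
Hence $\sum_xQ(x)S_\Omega(x,z)=1$.
For $x\in\Omega$, \eqref{eq:EJ} gives $Q(x)\ge(1-1/m)^N/|\Omega|\ge e^{-j}/|\Omega|$.
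It follows that $|\Omega[z]|\le e^jT^{-j}|\Omega|$ for every $z$.
There are at most $(2N+1)^{jh}\le m^{2jh}$ ways to choose at most $jh$ of $2N$ bits to flip, so
\[
|\Omega\langle z\rangle|\le m^{2jh}e^jT^{-j}|\Omega|=\big(e\,m^{-h}/n\big)^j|\Omega|\le(2n)^{-j}|\Omega|.
\]
The last step uses $m^h\ge2e$ for $m\ge3$.
The union in \eqref{eq:levels} has at most $n^j$ terms, so $|\Omega^\phi_m|\le2^{N-jm}<1$.

(b) Write $x=A_J$ and $y=B^\pi_J$.
Let $r$ be the largest grid point in \eqref{eq:score} that is at most $\rho$, and put
\[
\xi_i=\log\left(1-r+\frac{r\ind\{x_i=y_i\}}{Q(x_i\mid x_{<i})}\right).
\]
The independent flips ensure that $Q(x_i\mid x_{<i})\ge1/m$.
Also $1-r\ge1/m$, so $|\xi_i|\le\log m$.
Given the earlier pairs $(x_{<i},y_{<i})$, the prediction $Q(\cdot\mid x_{<i})$ is fixed and $(x_i,y_i)$ has its original law.
By Proposition~\ref{prop:info}(a,c), the conditional means of the $\xi_i$ therefore sum to at least
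\[
j\big(\cI(\Lambda^c,\rho)-\log(4m)\big)\ge j\big(\log n+4h\log m-\log(4m)\big).
\]
If $S_\Omega(x,y)<T^j$, then $\sum_i\xi_i<j(\log n+3h\log m)+\log m$.
For large $m$, this falls short of the sum of the conditional means by at least $jh\log m/2$.
By the Azuma--Hoeffding inequality for increments with conditional range $2\log m$, the probability of such a shortfall is at most $\exp\{-j^2h^2/(8N)\}\le\exp\{-j\log^2m/8\}$.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Take $\pi$ to be the identity and $R\equiv\rho_*$, and choose $\Lambda$ at random.
Independently for each $u<m$, let $(\Lambda_{um},\Lambda_{u,m+1})$ be $(\lambda_0,\alpha)$ or $(1-\lambda_0,1-\alpha)$ with equal probability.
Set all other entries to $1/2$.
Every outcome belongs to $\cC(\alpha,\rho)$.

Under this mixture, the triples $(a,b,b')=(A_{um},B_{um},B_{u,m+1})$ are independent of each other and of all other entries.
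By \eqref{eq:triple} and the equality case of \eqref{eq:cs}, $\Pr[a=b\ne b']=\Pr[a=b'\ne b]$.
The law of a triple is also invariant under complementing all three bits.
Thus the four outcomes with $b\ne b'$ are equally likely, and $(a,b,b')$ has the same law as $(a,b',b)$.

It follows that the law of $(A,B)$ is unchanged when vertices $m$ and $m+1$ of $B$ are exchanged.
The same law is therefore also a mixture of members of $\cC(\alpha,\rho)$ whose true embedding sends $m$ to $m+1$.
An estimator returns one of these two embeddings with probability at most $1/2$, so its error probability is at least $1/2$ under some member of the corresponding mixture.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
(a) At most $(mn)^k$ embeddings differ from $\pi$ at exactly $k$ vertices.
By Proposition~\ref{prop:pair}, the probability in question is at most $\sum_{k\ge1}x^k$, where $x=mn\exp\{-\gamma\Delta^2(m-2)/6\}$.
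This is at most $2x$ if $x\le1/2$, and otherwise the claim is trivial.

(b) Let $\pi$ be the identity and $R\equiv\rho$.
Set $\Lambda_{um}=\lambda_0$ for $u<m$, and set all other entries to $\alpha$.
Put $v=\lambda_0(1-\lambda_0)$, $a=(A_{um})_{u<m}$, and $b^w=(B_{uw})_{u<m}$ for $w\ge m$.
Then $|a-b^m|/m\to2v(1-\rho)$ in probability.

Form an auxiliary word $\tilde b$ by independently copying each bit of $a$ with probability $2\Delta$ and otherwise drawing it from $p_\alpha$.
By the equality case of \eqref{eq:cs}, $|a-\tilde b|/m\to2v(1-\rho_*)(1-2\Delta)$ in probability.
This limit is smaller than $2v(1-\rho)$, because $\rho_*<1/2$.
Fix $t$ strictly between the two limits.

Given $a$, the Kullback--Leibler divergence of each bit of $\tilde b$ from $p_\alpha$ is at most its $\chi^2$ divergence, which is at most $4\Delta^2(1-\alpha)/\alpha$.
Fix $D$ strictly between this number and $4\Delta^2/\alpha$.
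By Chebyshev's inequality, for all $a$ in a set of probability $1-o(1)$, the following holds with conditional probability at least $1/2$: $|a-\tilde b|\le tm$, and the likelihood ratio of $\tilde b$ with respect to $p_\alpha^{\otimes(m-1)}$ is at most $e^{Dm}$.
For such $a$ and each $w>m$,
\[
\Pr\big[|a-b^w|\le tm\mid a\big]\ge e^{-Dm}/2.
\]
These events are conditionally independent, and $(n-m)e^{-Dm}\to\infty$ because $\log n\ge4\Delta^2m/\alpha$.
With probability $1-o(1)$, some $w>m$ therefore has $|a-b^w|\le tm<|a-b^m|$.
Sending $m$ to this $w$ strictly decreases $\dc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relabel so that $\pi$ is the identity.
Throughout, $m$ is large in terms of $\alpha$ and $\rho$ only.
Since $I\le\log2$, \eqref{eq:hyp} implies that $\log n\le m$.
The event $[m]\subseteq V_0$ fails with probability at most $1/m$.
\emph{We condition on this event for the rest of the proof.}
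This changes neither the law of $(A,B)$ nor that of the other labels.

For a deterministic set $W$ with $[m]\subseteq W\subseteq[n]$, let $\mu_W$ be the law of $(A,B[W])$, where $B[W]$ is the induced subgraph.
Let $\nu_J$ be the law of $A_J$.
For $0\le\ell\le m$, put $W_\ell=[n]\setminus(V_1\cup\dots\cup V_\ell)$, so that $W_m=V_0$.
Let $\cG_\ell$ be generated by $V_1,\dots,V_\ell$ and the entries of $B$ with an endpoint in one of these sets.
Every set $\Omega^\phi_\ell$ is $\cG_\ell$-measurable.
Given $\cG_\ell$, the pair $(A,B[W_\ell])$ has law $\mu_{W_\ell}$ and is independent of the remaining labels.

\medskip\noindent\emph{Step 1: the true embedding passes.}
Condition on $\cG_m$, and apply Proposition~\ref{prop:narrow}(b) to $\Omega^\phi_{\ell-1}$ for each nonempty $J$ and each $\ell\in[m]$, with $\phi=\pi|_{[m]\setminus J}$.
Outside an event of probability at most
\[
m\sum_{j\ge1}m^je^{-j\log^2m/8}=o(1/m),
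\]
we have $A_J\in\Omega^\phi_{\ell-1}[B^\pi_J]$ whenever $A_J\in\Omega^\phi_{\ell-1}$.
Since $\Omega^\phi_0$ contains every word and $\Omega^\phi_m$ is empty, there is a first $\ell\in[m]$ with $A_J\notin\Omega^\phi_\ell$.
This $\ell$ satisfies \eqref{eq:test}.
Thus $\pi$ passes with probability $1-o(1/m)$.

\medskip\noindent\emph{Step 2: the reference samples detect every spread family.}
Put $\theta=\exp\{-\log^2m/20\}$.
Consider deterministic objects: an injection $\phi:[m]\setminus J\to[n]$ with $J\ne\emptyset$, a set $\Omega\subseteq\{0,1\}^N$, and a set $W\supseteq[m]$.
Call $(\phi,\Omega,W)$ \emph{spread} if there are pairwise disjoint events $H_\tau$ in the sample space of $(A,B[W])$, indexed by the embeddings $\tau\supset\phi$ with $\tau([m])\subseteq W$ and $\tau(J)\cap[m]=\emptyset$, such that, with $w_\tau=\mu_W(H_\tau)$:
\begin{enumerate}
\item[(S1)] $A_J\in\Omega[B^\tau_J]$ on $H_\tau$;
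\item[(S2)] $w:=\sum_\tau w_\tau\ge\theta^j$;
\item[(S3)] $\sum_{\tau\supset\psi}w_\tau\le m^{-12|\psi|}w$ for every map $\psi$ from a nonempty subset of $J$ to $[n]$.
\end{enumerate}
A spread triple remains spread when $W$ is enlarged, since the additional events can be taken empty.
We claim that, with probability $1-o(1/m)$, for all $\phi$ and all $\ell\in[m]$,
\begin{equation}\label{eq:detect}
(\phi,\Omega^\phi_{\ell-1},W_{\ell-1})\text{ is spread}
\quad\Longrightarrow\quad
\nu_J(\Omega^\phi_\ell)>1-\theta^j.
\end{equation}

Fix $\phi$ and $\ell$, and condition on an outcome of $\cG_{\ell-1}$ for which the triple is spread.
Write $\Omega=\Omega^\phi_{\ell-1}$, and fix events $H_\tau$ as in the definition.
Note that $\im\phi\subseteq W_{\ell-1}$, by (S2).
For the analysis only, split $V_\ell$ into $m^3$ classes $U_s$ by independent uniform choices.
Each $U_s$ contains the vertices of $W_{\ell-1}\setminus[m]$ independently, with a common probability $\eta\ge m^{-6}$.
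Put
\[
Z_s=\sum_\tau w_\tau\ind\{\tau(J)\subseteq U_s\},\qquad\text{so that }\Ex Z_s=w\eta^j.
\]
If $|\tau'(J)\cap\tau(J)|=i$, then $\tau'$ extends one of at most $m^{2i}$ maps from an $i$-subset of $J$ into $\tau(J)$.
By (S3), the overlap sum in Proposition~\ref{prop:janson} satisfies
\[
\bar D\le w^2\eta^{2j}\sum_{i\ge1}\big(m^2m^{-12}\eta^{-1}\big)^i\le2m^{-4}(\Ex Z_s)^2.
\]
Hence, outside an event of probability at most $m^3e^{-m^4/16}$, we have $Z_s\ge\theta^jm^{-6j}/2$ for every $s$.
Condition further on classes with this property.

Define the events
\begin{align*}
Y_s&=\{A_J\in\Omega[B^\tau_J]\text{ for some }\tau\supset\phi\text{ with }\tau(J)\subseteq U_s\},\\
Y'_s&=\{A_J\notin\Omega\langle B^\tau_J\rangle\text{ for all }\tau\supset\phi\text{ with }\tau(J)\subseteq U_s\}.
\end{align*}
Let $\cF_s$ be the set of pairs contained in $U_s\cup\im\phi$ but not in $\im\phi$.
Both events depend only on $A_J$ and on the entries $B_{\cF_s}$.
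Each pair in $\cF_s$ lies in $W_{\ell-1}$ and has an endpoint outside $[m]$, so all of these coordinates are independent.
The sets $\cF_s$ are pairwise disjoint.

By (S1) and the disjointness of the $H_\tau$, we have $\Pr[Y_s]\ge Z_s$.
Take a point of $Y_s$ with witness $\tau$.
By the definition of $\Omega\langle\cdot\rangle$, every point of $Y'_s$ differs from it in more than $jh$ of the $2N$ coordinates $(A_J,B^\tau_J)$.
Proposition~\ref{prop:tal} gives
\[
\Pr[Y_s]\Pr[Y'_s]\le e^{-j^2h^2/(8N)}\le\theta^{5j/2},
\qquad\text{so}\qquad
\Pr[Y'_s]\le2m^{6j}\theta^{3j/2}\le\theta^j/2.
\]
By Markov's inequality, the event $\{\Pr[Y'_s\mid B_{\cF_s}]<\theta^j\}$ has probability at least $1/2$.
These $m^3$ events are independent.
Each of them implies that $\nu_J(\Omega^\phi_\ell)>1-\theta^j$, because $A_J$ is independent of $B_{\cF_s}$ and $\Omega^\phi_\ell$ contains all the sets $\Omega\langle B^\tau_J\rangle$ that appear in $Y'_s$.

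Thus \eqref{eq:detect} fails for a given $(\phi,\ell)$ with probability at most $m^3e^{-m^4/16}+2^{-m^3}$.
There are at most $m(n+1)^m\le me^{2m^2}$ choices of $(\phi,\ell)$, and the claim follows.

\medskip\noindent\emph{Step 3: frequent errors would form a spread family.}
The event that \eqref{eq:detect} holds for all $\phi$ and $\ell$ is $\cG_m$-measurable.
Fix an outcome of $\cG_m$ in this event.
All the sets $\Omega^\phi_\ell$ are now fixed, and $\hat\pi$ is a function of $(A,B[V_0])$, which has law $\mu=\mu_{V_0}$.
Let $F$ be the event that $\pi$ passes and $\hat\pi\ne\pi$.
On $F$, the embedding $\hat\pi$ passes and $d(\hat\pi)\le d(\pi)$.
Suppose, for a contradiction, that $\mu(F)\ge1/m$.

The \emph{pattern} of an embedding is obtained by replacing each of its values outside $[m]$ by the symbol $*$.
At most $m^{2k}$ patterns differ from the identity in exactly $k$ places, and $\sum_{k\ge1}m^{2k}m^{-4k}<1/m$.
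Hence there is a pattern, differing from the identity in $k\ge1$ places, such that the event $F_0\subseteq F$ on which $\hat\pi$ has this pattern satisfies $\mu(F_0)\ge m^{-4k}$.
Let $K$ be the set of positions of $*$, so that $|K|\le k$.

Among the maps $\kappa$ from subsets of $K$ to $[n]$ that satisfy
\[
\mu(F_0\cap\{\hat\pi\supset\kappa\})\ge m^{-13|\kappa|}\mu(F_0),
\]
choose one with $|\kappa|$ largest; the empty map qualifies.
Put $F_1=F_0\cap\{\hat\pi\supset\kappa\}$ and $J=K\setminus\operatorname{dom}\kappa$.
Then $\mu(F_1)\ge m^{-17k}$.
By maximality, every map $\psi$ on a nonempty subset of $J$ satisfies
\begin{equation}\label{eq:maximal}
\mu(F_1\cap\{\hat\pi\supset\psi\})<m^{-13(|\kappa|+|\psi|)}\mu(F_0)\le m^{-13|\psi|}\mu(F_1).
\end{equation}

On $F_1$, the restriction of $\hat\pi$ to $[m]\setminus J$ is a fixed injection $\phi$, determined by the pattern and $\kappa$.
So $\hat\pi$ belongs to a fixed set of at most $n^j$ embeddings into $V_0$, each differing from $\pi$ at exactly $k$ vertices.
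For an embedding $\tau$ into $V_0$, the event $d(\tau)\le d(\pi)$ depends only on $(A,B[V_0])$, so Proposition~\ref{prop:pair} applies under $\mu$.
Therefore
\[
m^{-17k}\le\mu(F_1)\le n^je^{-ck(m-2)}\le e^{jm-ck(m-2)}.
\]
For large $m$ this forces $j\ge ck/2$.
In particular, $J$ is nonempty.

Since $\hat\pi$ passes on $F_1$, there is an $\ell\in[m]$ such that the event $F_2\subseteq F_1$ on which \eqref{eq:test} holds for $\sigma=\hat\pi$, this $J$ and this $\ell$ satisfies
\begin{equation}\label{eq:F2}
\mu(F_2)\ge\mu(F_1)/m\ge m^{-18k}\ge m^{-36j/c}\ge\theta^j.
\end{equation}
Consider the disjoint events $H_\tau=F_2\cap\{\hat\pi=\tau\}$.
They are empty unless $\tau\supset\phi$, $\tau([m])\subseteq V_0$ and $\tau(J)\cap[m]=\emptyset$.
With $\Omega=\Omega^\phi_{\ell-1}$, they satisfy (S1) by \eqref{eq:test} and (S2) by \eqref{eq:F2}.
They satisfy (S3) by \eqref{eq:maximal}, since $\mu(F_1)\le m\mu(F_2)$.
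So $(\phi,\Omega^\phi_{\ell-1},V_0)$ is spread, and hence so is $(\phi,\Omega^\phi_{\ell-1},W_{\ell-1})$.
But $A_J\notin\Omega^\phi_\ell$ on $F_2$, so \eqref{eq:detect} gives
\[
\mu(F_2)\le1-\nu_J(\Omega^\phi_\ell)<\theta^j.
\]
This contradicts \eqref{eq:F2}, and therefore $\mu(F)<1/m$.

\medskip
Adding the error probabilities from the initial conditioning and the three steps gives $\Pr[\hat\pi\ne\pi]\le2/m+o(1/m)\le3/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We use the standard change-of-measure argument for strong converses.
Write $\cI=\cI(\Lambda^c,\rho)$ and $g=\log n-\cI=\omega(\sqrt m)$.
Partition $[n]$ into blocks $X_1,\dots,X_m$, each of size at least $n/(2m)$.
Give every pair between $X_u$ and $X_v$ the probability $\Lambda^c_{uv}$, and every pair inside a block the probability $1/2$.
Choose the $\pi(u)\in X_u$ independently and uniformly.

Let $J$ attain the minimum in \eqref{eq:info}, and condition on $\pi|_{[m]\setminus J}$.
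There remain at least $(n/(2m))^j$ equally likely embeddings $\tau$, with corresponding laws $\Pr_\tau$ for $(A,B)$.
Let $\Pr_0$ be obtained from $\Pr_\tau$ by replacing $A_J$ with an independent copy.
This law does not depend on $\tau$, and
\[
L_\tau=\frac{d\Pr_\tau}{d\Pr_0}=\prod_{e\in E_J}\frac{p_{\Lambda^c_e,\rho}(A_e,B_{\tau(e)})}{p_{\Lambda^c_e}(A_e)\,p_{\Lambda^c_e}(B_{\tau(e)})}.
\]
Under $\Pr_\tau$, the variable $\log L_\tau$ has mean $j\cI$.
It is a sum of at most $jm$ independent terms, each almost surely bounded in absolute value by a constant $C=C(\alpha,\rho)$.
Splitting according to whether $\log L_\tau>j(\cI+g/2)$ and using Chebyshev's inequality, we get
\[
\Pr_\tau[\hat\pi=\tau]\le\frac{4C^2m}{jg^2}+n^je^{-jg/2}\,\Pr_0[\hat\pi=\tau].
\]
Averaging over $\tau$ bounds the probability of success by $4C^2m/g^2+(2me^{-g/2})^j=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
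By Proposition~\ref{prop:info}(b), $I(\lambda,\rho)\ge I(\alpha,\rho)>0$ for $\lambda\in[\alpha,1-\alpha]$.
Together with \eqref{eq:EJ}, this gives
\[
\cI(\Lambda^c,\rho)\ge\frac{m-1}2\,I(\alpha,\rho),
\]
with equality when $\Lambda^c\equiv\alpha$, attained at $J=[m]$.
In case (a), $\cI(\Lambda^c,\rho)-\log n$ is therefore at least a positive constant times $m$ for large $m$, uniformly over the class, and Theorem~\ref{thm:main}(i) applies.
In case (b), take $\Lambda^c\equiv\alpha$.
Then $\log n-\cI(\Lambda^c,\rho)$ is at least a positive constant times $m$, and Theorem~\ref{thm:size} applies.
Case (c) is Theorem~\ref{thm:barrier}.
\end{proof}

\end{document}
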